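\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Neu}{Neu}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\cmp}{cmp}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Paying for Accuracy Once: The Exact Asymptotic Cost of\\
Compiling Circuits into Neural Networks}
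\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real-valued circuit built from arithmetic, radicals and maxima can be compiled
into a neural network over any dictionary of non-linearities with a point of
non-zero curvature. Known compilers replace one gate at a time, so their size is
the number of gates \emph{times} a factor of at least $\log(1/\eps)$. We show that,
in networks with skip connections, all the gates can share this factor.

For every continuous semialgebraic map $f$ on a cube, the number of neurons needed
to reach uniform error $\eps$ with the least favourable dictionary is
\[
   \Big(\frac{1}{\alpha(f)}+o(1)\Big)\log_2\frac1\eps ,
\]
where $\alpha(f)$ is the H\"older exponent of $\theta\mapsto f(\sin\theta)$. The
leading term depends neither on the input and output dimensions nor on the size or
depth of any circuit for $f$. For algebro-tropical circuits with bounded values we
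make the remainder explicit: $(1+\eta)\log_2(1/\eps)$ neurons, \emph{plus} a
polynomial in the circuit size, suffice. In particular, all shortest-path distances
on $k$ vertices take $(1+\eta)\log_2(1/\eps)+O_\eta(k^6\log^6k)$ neurons, whereas a
single binary minimum already takes $\log_2(1/\eps)-O(1)$. Both results rest on a
division-elimination theorem whose cost is that of the worst-conditioned path
through the circuit.
\end{abstract}

\section{The Gap: Gate-by-Gate Compilation Buys the Same Accuracy Many Times}
\label{s:intro}

Kratsios, Brugiapaglia, Kim, Cousins and S\'aez de Oc\'ariz Borde~\cite{KBKCS}
bound the size of a neural network in terms of a circuit for its target. Their
compiler is architecture-agnostic: it works for every definable dictionary $\cA$
that is not piecewise linear. It substitutes a separate emulator for each gate, and
each emulator of a maximum or a radical has size at least of order $\log(1/\eps)$.
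A circuit with $N$ such gates therefore produces at least $N\log(1/\eps)$ neurons,
up to a constant.

For one gate the logarithm is unavoidable. The activation $x^2$ is allowed, $n$
squaring neurons produce a polynomial of degree at most $2^n$, and approximating
$|x|$ requires degree of order $1/\eps$. The product with $N$ looks equally
unavoidable. Consider
\begin{equation}\label{eq:abs}
   (x_1,\dots,x_d)\longmapsto(|x_1|,\dots,|x_d|).
\end{equation}
These $d$ gates have unrelated inputs, and there seems to be nothing for them to
share. For the similar-looking exact problem $(x_1^D,\dots,x_d^D)$, Strassen's
degree bound~\cite{StrassenDeg} does force $d\log_2D$ multiplications. This leads
to the question:
\begin{equation}\tag{Q}\label{eq:Q}
\textit{Must every gate pay for accuracy separately, and what is the true
coefficient of }\log(1/\eps)\textit{?}
\end{equation}

\subsection{The Price of Accuracy: Asymptotic and Uniform Guarantees}

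The map~\eqref{eq:abs} turns out to cost, to first order, exactly as much as one
absolute value. This is a special case of a complete first-order answer
to~\eqref{eq:Q}.

\begin{informal}[cf.\ Theorems~\ref{thm:main} and~\ref{thm:additive}]
For a function computed by a fixed circuit, the optimal architecture-agnostic
coefficient of $\log_2(1/\eps)$ is the reciprocal of its smoothness. For
algebro-tropical circuits with bounded values, the circuit itself contributes an
additive term that is polynomial in its size.
\end{informal}

\subsection{Implications and Direct Consequences}

\begin{enumerate}
\item[(i)] \textbf{Regularity and algorithmic complexity control different terms.}
The existence of a finite circuit makes the network size logarithmic in $1/\eps$.
Given this, the leading constant is decided by regularity alone, and the size of
the circuit only enters at lower order.
\item[(ii)] \textbf{The degree bound is asymptotically tight.}
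If a semialgebraic map is approximated by polynomials of degree $D$ at the rate
$D^{-\alpha}$, then the error $D^{-\alpha}$ is reached with $(1+o(1))\log_2D$
squarings, in any number of variables.
\item[(iii)] \textbf{A circuit can be cheaper than one of its gates.}
The norm $(\sum_i|x_i|^\ell)^{1/\ell}$ has leading constant $1$, although its last
gate alone has leading constant $\ell/2$; see Table~\ref{tab:constants}.
\end{enumerate}

\subsection{Related Work}

\subsubsection{Emulating a Single Gate}
Composite polynomials approximate one comparison with $\Theta(\log(1/\eps))$
multiplications~\cite{CKK}; see also~\cite{LLNK,Yeon}. The constant has been
studied for one reciprocal~\cite{PanSchreiber,Sao}, and for the sign function it is
the subject of a question in~\cite[Section~6.3]{Amsel}. Used gate by gate, these
constructions give a coefficient of $\log(1/\eps)$ proportional to the number of
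gates. Particular dictionaries are cheaper than the least favourable one. A maximum
costs $\Theta(\log\log(1/\eps))$ with rational activations~\cite{BNT}, and $O(1)$
with many activations used in practice~\cite{ZLZ}. Our subject, as
in~\cite{KBKCS}, is the best bound valid for all dictionaries. We know of no
earlier bound of this kind that is additive in the circuit size, and no earlier
determination of the leading constant for a general class of functions.

\subsubsection{Mass Production and Division Elimination}
The nearest analogues concern addition chains. Brauer~\cite{Brauer} computes $x^D$
with $(1+o(1))\log_2D$ multiplications, and Yao~\cite{Yao} computes several powers
of the \emph{same} variable at that leading cost. Uhlig~\cite{Uhlig} showed that
many copies of a hardest Boolean function cost asymptotically as much as one.
Montgomery's trick~\cite{Montgomery} reduces $n$ reciprocals to the reciprocal of a
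product. It gives no saving here, because the condition numbers multiply.
Strassen's division elimination~\cite{StrassenDiv} is exact and concerns polynomial
outputs of small degree.

\subsubsection{Borrowed Tools}
Passing leading digits downstream before the remaining digits are known is the
principle of on-line arithmetic~\cite{TE}. Our radicals use geometrically spaced
poles and composition, as in~\cite{Newman,GN}. We use Lipschitz cell
decompositions~\cite{Kurdyka,KP}, and we locate a root from the roots of
derivatives in the manner of Cohen~\cite{Cohen}. Shifting the input to avoid an
exceptional region is an idea we take from~\cite{LSYZ}.

\subsection{Organization of the Paper}
Section~\ref{s:prelim} fixes the model and Section~\ref{s:main} states the
theorems. Sections~\ref{s:impl1} and~\ref{s:impl2} apply them,
Section~\ref{s:technique} describes the method, and Section~\ref{s:conclusion}
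lists open problems. The theorems are proved in
Appendices~\ref{a:division}--\ref{a:main}.

\section{Preliminaries}\label{s:prelim}

Logarithms are to base $2$. Errors are uniform over the domain and over the output
coordinates. We use basic semialgebraic geometry~\cite{BCR}, and the classical
inequalities of Markov and Bernstein~\cite{DL}, without further comment.

\subsection{Neural Networks}

A \emph{dictionary} $\cA$ is a set of continuous functions $\R^m\to\R$, with $m$
variable. It is \emph{admissible} if one of its members is $C^2$ near some point at
which its Hessian is non-zero. A dictionary containing a function that is definable
in an o-minimal structure and not piecewise linear is admissible
\cite[Section~6.3]{KBKCS}.

\begin{definition}[$\cA$NN with Skip Connections]
An $\cA$NN is a finite list of nodes, some of them designated as outputs. Each node
is an input coordinate, an affine function of earlier nodes, or a \emph{neuron},
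which applies a member of $\cA$ to earlier nodes. Its \emph{parameters} are the
non-zero coefficients of the affine nodes. Let $\Neu_\cA(f,\eps)$ be the least
number of neurons in an $\cA$NN approximating $f$ with error less than $\eps$, and
set
\[
   \Neu(f,\eps)=\sup\{\Neu_\cA(f,\eps):\ \cA\text{ admissible}\}.
\]
\end{definition}

The usual finite-difference argument, cf.~\cite{KidgerLyons}, identifies the least
favourable dictionary.

\begin{lemma}\label{lem:square}
On a compact domain, $\Neu(f,\eps)=\Neu_{\{x^2\}}(f,\eps)$. Converting a squaring
network into an $\cA$NN adds $O_\cA(1)$ parameters per neuron.
\end{lemma}
\begin{proof}
The dictionary $\{x^2\}$ is admissible. If $\cA$ is admissible, there are
$\varsigma\in\cA$, a point $x^\star$ and a direction $v$ such that
$\phi(t)=\varsigma(x^\star+tv)$ is $C^2$ near $0$ with $\phi''(0)\ne0$. Then
\[
  \frac{2\big(\phi(\delta u)-\phi(0)-\delta\phi'(0)u\big)}{\delta^2\phi''(0)}
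  \longrightarrow u^2\qquad(\delta\to0)
\]
locally uniformly. The left-hand side uses one neuron. Substitute it for every
squaring and take $\delta$ small.
\end{proof}

The squaring dictionary is also allowed in~\cite{KBKCS}, so restricting the
supremum to definable dictionaries does not change it.

\subsection{Circuits}

An \emph{algebro-tropical circuit} has constant gates, binary $+$, $\times$ and
$\max$ gates, and absolute-value gates. A \emph{rational circuit} on a compact
convex set $X$ has gates $au+bv+c$, $uv$ and $1/u$, where no argument of a
reciprocal vanishes on $X$. In both cases the \emph{size} is the number of gates.
A \emph{height} is a number $H\ge4$ that bounds the absolute values of all
constants, inputs and gate values on the domain.

\begin{definition}[Critical Path]
The \emph{weight} of a gate $1/u$ is
$\frac12\log\big(\max_X|u|/\min_X|u|\big)$. Other gates have weight zero. The
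\emph{critical path} of a rational circuit is the largest total weight of a
directed path.
\end{definition}

\subsection{Smoothness}

For non-integer $s>0$, let $C^s$ be the class of functions whose derivatives of
order $\lfloor s\rfloor$ are $(s-\lfloor s\rfloor)$-H\"older. For
$f:[-1,1]^d\to\R^{d'}$ put
\[
 \alpha(f)=\sup\big\{s:\ \theta\mapsto f(\sin\theta_1,\dots,\sin\theta_d)
 \text{ belongs to }C^s(\R^d)\big\}.
\]
The substitution matters only at the boundary of the cube, where polynomials
resolve finer scales. Other cubes are rescaled to $[-1,1]^d$. A continuous
semialgebraic map on a cube is H\"older continuous, so $\alpha(f)\in(0,\infty]$.

\section{Main Results}\label{s:main}

\subsection{Main Asymptotic Result: Smoothness Determines the Leading Term}

A circuit in any of the four gate languages of~\cite{KBKCS}, with non-vanishing
denominators, computes a continuous semialgebraic map. We treat all such maps,
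including those that cannot be expressed by radicals.

\begin{theorem}[Exact Asymptotic Cost]\label{thm:main}
Let $f:[-1,1]^d\to\R^{d'}$ be continuous and semialgebraic. Then, with
$1/\infty=0$,
\[
   \lim_{\eps\downarrow0}\frac{\Neu(f,\eps)}{\log(1/\eps)}=\frac1{\alpha(f)} .
\]
For each admissible dictionary, the upper bound is achieved by networks with
$O(\log(1/\eps))$ parameters.
\end{theorem}
\begin{proof}See Appendix~\ref{a:main}.\end{proof}

\subsection{Main Uniform Results: The Overhead Is Additive}

The $o(1)$ term in Theorem~\ref{thm:main} depends on $f$. The next two results hold
at every accuracy, so they also apply to circuits that change with $\eps$.

\begin{theorem}[Additive Compilation]\label{thm:additive}
Let $f$ be computed on $[-1,1]^d$ by an algebro-tropical circuit of size $N\ge2$,
depth $\Delta$ and height $H$. For all $\eps,\eta\in(0,1]$,
\[
  \Neu(f,\eps)\le(1+\eta)\log\frac1\eps
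  +O_\eta\big(\Delta^2\log H+\Delta N^2\log^2N\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:additive}.\end{proof}

\begin{theorem}[Division Elimination Along the Critical Path]\label{thm:division}
Let $f$ be computed by a rational circuit of size $S$, height $H$ and critical path
$T$, with $n$ reciprocal gates. For all $\eps,\eta\in(0,1]$,
\[
  \Neu(f,\eps)\le(1+\eta)\,T+O_\eta(S+n^3\Lambda),
  \qquad \Lambda=\log S+\log\log(H/\eps).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:division}.\end{proof}

In both theorems the number of parameters is at most a dictionary-dependent
multiple of the stated bound. Neither leading coefficient can be taken below $1$.
For the first, take $|x|$. For the second, Markov's inequality shows that
approximating $1/y$ within $1$ on $[4^{-T},1]$ needs degree $\Omega(2^T)$.

\begin{remark}[Scope, and the Role of Skip Connections]
As in~\cite{KBKCS}, weights are arbitrary real numbers, and we make no claim about
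precision or training. Unlike~\cite{KBKCS}, we do not charge for carrying a value
past a layer. No additive bound is possible otherwise. A strictly layered squaring
network for~\eqref{eq:abs} has depth at least $\log(1/\eps)-O(1)$. If
$\eps<\frac12$, each of its layers has at least $d$ nodes, by the Borsuk--Ulam
theorem on the boundary of $[0,1]^d$. It therefore has at least
$d(\log(1/\eps)-O(1))$ nodes.
\end{remark}

\section{Implication I: Exact Constants for Standard Computations}\label{s:impl1}

Theorem~\ref{thm:main} reduces the leading constant to a smoothness computation.
A Lipschitz map that is not $C^1$ in the open cube has $\alpha=1$, which gives the
first three rows of Table~\ref{tab:constants}. For the fourth row, the substitution
turns $y^{1/\ell}$ into a translate of $|\cos(\theta/2)|^{2/\ell}$. In the last two
rows the singularity is interior.

\begin{table}[ht]
\centering
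\begin{tabular}{lc}
\toprule
Target & $\lim\Neu(f,\eps)/\log(1/\eps)$\\
\midrule
Any non-affine continuous piecewise linear map (e.g.\ sorting) & $1$\\
Any semialgebraic norm on $\R^d$ & $1$\\
All eigenvalues of a symmetric $k\times k$ matrix, $k\ge2$, with no spectral gap & $1$\\
$y^{1/\ell}$ on $[0,1]$, $\ell\ge2$ & $\ell/2$\\
$|x|^{1/\ell}$ on $[-1,1]$ & $\ell$\\
$\max\{x,0\}^\ell$ on $[-1,1]$ & $1/\ell$\\
\bottomrule
\end{tabular}
\caption{Exact leading constants. Here $\ell$ is a positive integer, and inputs
range over $[-1,1]$ unless stated otherwise.}
\label{tab:constants}
\end{table}

\section{Implication II: All Shortest Paths for the Price of One Minimum}
\label{s:impl2}

Let $\operatorname{APSP}_k$ send edge weights in $[0,1]$ on the complete graph with
$k$ vertices to the matrix of shortest-path distances.

\begin{corollary}
For $k\ge3$ and $\eps,\eta\in(0,1]$,
\[
 \log\frac1\eps-O(1)\le\Neu(\operatorname{APSP}_k,\eps)
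 \le(1+\eta)\log\frac1\eps+O_\eta(k^6\log^6k).
\]
\end{corollary}
\begin{proof}
Repeated $(\min,+)$ squaring of the weight matrix has size $O(k^3\log k)$, depth
$O(\log^2k)$ and height $O(1)$. Apply Theorem~\ref{thm:additive}. For the lower
bound, set $W_{12}=t$ and $W_{13}=W_{23}=\frac14$, and give all other edges weight
$1$. The distance from $1$ to $2$ is $\min\{t,\frac12\}$, which needs degree
$\Omega(1/\eps)$ by Bernstein's theorem on $|x|$.
\end{proof}

For a single pair of vertices, \cite[Section~5.1]{KBKCS} uses
$\widetilde O(k^4)\log(1/\eps)\log\log(1/\eps)$ parameters. Inserting the
comparison of~\cite{CKK} into the Floyd--Warshall circuit gives a leading term of
order $k^3\log(1/\eps)$. The corollary improves on both once $\log(1/\eps)$ exceeds
a constant times $k^3\log^6k$.

\section{Explanation of the Proof Technique: One Chain for All Gates}
\label{s:technique}

\paragraph{Step 1: Parallel gates share a chain.}
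To invert small positive numbers, one first scales each of them up to size about
$1$. We scale all the small ones by a common factor, computed from their sum by one
chain of about $B$ squarings. If the sum is below $4^{-B}$, every number gains a
factor of about $4^B$. Otherwise the largest number reaches its target and drops
out. With $n$ numbers, the second event wastes at most $n$ rounds. This gives
Theorem~\ref{thm:division}, after which parallel work is free to first order.

\paragraph{Step 2: Sequential gates are pipelined.}
A maximum gate can begin to determine the sign of a difference from a rough
approximation of it. Running the circuit at many precisions at once lets each gate
follow its predecessors with a short lag. This gives Theorem~\ref{thm:additive}.

\paragraph{Step 3: Only point location is expensive.}
Fix a resolution $h$. The domain of a semialgebraic function splits into boundedly
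many pieces on each of which the function is well conditioned. It remains to decide
which piece contains the input. The pieces can be cut out by Lipschitz graphs over
one variable fewer, so induction on the dimension and Step~2 locate the input with
critical path about $\log(1/h)$, unless it lies within $h$ of a wall. Extrapolating
from shifted inputs removes this exception, at an error of about $h^{\alpha(f)}$.

\section{Conclusion}\label{s:conclusion}

The factor $\log(1/\eps)$ in architecture-agnostic compilation has to be paid once
per circuit. Its exact coefficient is given by the degree bound, for every
continuous semialgebraic target.

\subsection{Future Work}
We have not optimized the additive term of Theorem~\ref{thm:additive}. Can it be
made nearly linear in $N$? We do not know this even for~\eqref{eq:abs}. We also do
not know the order of the second term in Theorem~\ref{thm:main}.

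\appendix

\section{Proof of Theorem~\ref{thm:division}}\label{a:division}

By Lemma~\ref{lem:square} it suffices to build squaring networks. A polynomial map
has \emph{cost} at most $c$ if it is computed with at most $c$ squarings and $O(c)$
affine nodes with two arguments. A product has cost $O(1)$, by polarization.
Throughout, $0<\tau\le\frac14$.

\subsection{Two Classical Iterations}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $-R\le a<b\le R$. There is a polynomial
$\step_{a,b}:[-R,R]\to[0,1]$ that is at most $\tau$ on $[-R,a]$ and at least
$1-\tau$ on $[b,R]$. Its cost is $O\big(\log\frac{4R}{b-a}+\log\log\frac1\tau\big)$.
We call $\tau$ its error.
\item[(b)] Let $p\ge1$ be an integer and $\kappa\ge2$. There is a polynomial $\rho$,
positive on $[0,1]$, with $1-\tau\le y\rho(y)^p\le1$ on $[1/\kappa,1]$. Its cost is
$O_p\big(\log\kappa+\log\log\frac1\tau\big)$.
\end{enumerate}
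\end{lemma}
\begin{proof}
(a) The odd map $\pi(z)=(3z-z^3)/2$ is an increasing bijection of $[-1,1]$. It
satisfies $\pi(z)\ge\frac{11}8z$ on $[0,\frac12]$ and
$1-\pi(z)\le\frac32(1-z)^2$ on $[0,1]$. Given the argument $u$, iterate $\pi$ from
$z=(u-\frac{a+b}2)/(2R)$ and rescale the result to $[0,1]$.

(b) Start from $\rho=1$ and iterate $\rho\leftarrow\rho\,(1+(1-y\rho^p)/p)$. The
quantity $e=y\rho^p\in[0,1]$ becomes $e'=e(1+(1-e)/p)^p$. The AM--GM inequality
gives $e'\le1$, and Bernoulli's inequality gives $1-e'\le(1-e)^2$. Note also that
the $k$-th iterate is at most $2^k$ on all of $[0,1]$.
\end{proof}

\subsection{The Chain}

\begin{lemma}\label{lem:chain}
For each integer $B\ge2$ there is a polynomial $g_B$ of cost
$B+O(\sqrt{B\log B})$ such that
$\frac12\le(y+4^{-B})\,g_B(y)\le1$ on $[0,1]$.
\end{lemma}
\begin{proof}
Put $y_0=y$ and $y_{j+1}=1-(1-2y_j)^2$ for $j<B$. This uses $B$ squarings. If
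$y=\sin^2\theta$ with $\theta\in[0,\pi/2]$, then $y_j=\sin^2(2^j\theta)$. Let
$s_k=y_0+\dots+y_k$. If $4^ky\le\frac18$, then $s_k\le\frac43\,4^ky<\frac14$. If
$4^ky\ge1$, then $2^k\theta\ge1$, so $2^j\theta\in[\pi/4,\pi/2]$ for some $j\le k$,
and $s_k\ge\frac12$.

Let $b=\lceil\sqrt{B\log B}\,\rceil$ and let $\mathcal K$ be the set of multiples
of $b$ in $[1,B]$. Using steps of error $4^{-B}/B$, form
\[
  G=1+\sum_{k\in\mathcal K}4^k\big(1-\step_{1/4,1/2}(s_k)\big).
\]
This takes $O((B/b)\log B)$ further squarings. Write $y'=y+4^{-B}\le2$. The terms
with $4^ky\ge1$ sum to at most $1$. The other indices satisfy $4^ky'\le2$. Hence
$y'G\le2+2+\frac83<7$.

Let $k$ be the largest element of $\mathcal K$ with $4^ky\le\frac18$, or $k=0$ if
there is none. Then $G\ge4^k/2$. Either $k+b>B$ or $4^{k+b}y>\frac18$, and in both
cases $y'\ge4^{-k-b}/8$. Thus $y'G/7\in[4^{-b}/112,1]$. Take
$g_B=(G/7)\,\rho(y'G/7)$, with $\rho$ from Lemma~\ref{lem:basic}(b) for $p=1$ and
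$\tau=\frac14$. This last step costs $O(b)$.
\end{proof}

\subsection{Sharing the Chain}

\begin{lemma}\label{lem:batch}
Let $n,t\ge1$ be integers and $\eta\in(0,1]$. On $[4^{-t},1]^n$, the numbers
$1/y_1,\dots,1/y_n$ can all be approximated with relative error $\tau$ at total
cost
\[
  (1+\eta)t+O_\eta(n^2\Lambda_0),\qquad\Lambda_0=\log(2nt)+\log\log(1/\tau).
\]
\end{lemma}
\begin{proof}
Let $B=\lceil C_\eta n\Lambda_0\rceil$ for a large constant $C_\eta$, and put
\[
 R=n+\Big\lceil\frac t{B-2}\Big\rceil,\qquad\gamma=\frac1{16n},\qquad
 \tau'=\frac{4^{-B}}{16nR}.
\]
We maintain multipliers $\lambda_i$, initially $1$, and write $z_i=\lambda_iy_i$.
Repeat the following round $R$ times, with steps of error $\tau'$ on $[-2,2]$:
\[
  w_i=1-\step_{\gamma,2\gamma}(z_i),\qquad Y=\sum_iw_iz_i,\qquad
  \mu=g_B(Y),\qquad\lambda_i\leftarrow\lambda_i(1+w_i\mu).
\]
Call $i$ \emph{retired} when $z_i\ge2\gamma$.

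\emph{The $z_i$ are non-decreasing and never exceed $2$.} Suppose this is true up
to the current round. Then $0\le Y\le n\max\{2\gamma,2\tau'\}\le1$, so
$0<\mu\le4^B$ and $Y\mu\le1$. The increments $w_iz_i\mu$ are non-negative and sum
to $Y\mu$. Hence $z_i\le1+2\gamma\le\frac98$ when $i$ first retires. All later
rounds together multiply $z_i$ by at most $(1+\tau'4^B)^R\le e^{1/16}$, so
$z_i\le2$.

\emph{Every round makes progress.} If $Y>4^{-B}$, the increments sum to
$Y\mu\ge\frac14$. The retired indices account for at most
$2n\tau'4^B\le\frac18$. Some unretired $z_i$ therefore gains at least
$1/(8n)=2\gamma$ and retires. This happens in at most $n$ rounds. In every other
round $Y\le4^{-B}$, so $\mu\ge4^{B-1}$, and each $z_i\le\gamma$ is multiplied by at
least $4^{B-2}$.

If $z_i\le\gamma$ at the end, then $z_i\ge4^ty_i\ge1$, which is absurd. So all
final $z_i$ lie in $[\gamma,2]$. Lemma~\ref{lem:basic}(b) now approximates each
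$1/y_i=\lambda_i/z_i$ at cost $O(\Lambda_0)$. One round costs
$B+O\big(\sqrt{B\log B}+n\log(nRB)\big)$, which is at most $(1+\eta)(B-2)$ if
$C_\eta$ is large. Multiplying by $R$ gives the claim.
\end{proof}

\subsection{Scheduling}

A partition of the reciprocal gates of a circuit into \emph{stages} $1,\dots,m$ is
required to have the following property: the argument of a gate in stage $j$
depends on no reciprocal gate in a stage $\ge j$. The weight of a stage is the
largest weight of its gates.

\begin{proposition}\label{prop:staged}
Consider a rational circuit of size $S$ and height $H$ with $m$ stages, of weights
$t_1,\dots,t_m$, each containing at most $n$ gates. It can be approximated with
error less than $\eps$ at cost $(1+\eta)\sum_jt_j+O_\eta(S+mn^2\Lambda)$, where
$\Lambda=\log S+\log\log(H/\eps)$.
\end{proposition}
\begin{proof}
Evaluate the stages in order, each by one application of Lemma~\ref{lem:batch} with
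$\tau=\eps(4H^2)^{-S-1}$. The exact argument $u$ of a reciprocal has constant sign,
and $1/H\le|u|\le H$. In particular $t_j\le\log H$. Suppose that the errors so far
are at most $e\le1/(2H)$. After division by $\pm2\max_X|u|$, the computed argument
lies in $[4^{-\lceil t_j\rceil-1},1]$, so the lemma applies. The error of the next
gate, of any type, is at most $2H^2(e+\tau)$. By induction all errors are at most
$(4H^2)^S\tau<\min\{\eps,1/(2H)\}$. Finally, $\Lambda_0=O(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:division}]
Replace the weight of each reciprocal gate by the next larger integer. Let its
finishing time be the largest total rounded weight of a path ending at it, and its
starting time be this number minus its own rounded weight. Each starting time is
$0$ or another finishing time. The finishing times thus determine at most $n$
consecutive intervals, of total length at most $T+n$, and each reciprocal occupies
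a run of consecutive intervals.

Consider one reciprocal, rescaled so that its argument $y$ lies in $[4^{-t},1]$,
where $t$ is its rounded weight. Let its intervals have lengths $t_1,\dots,t_k$.
For $0\le j\le k$, let $y_j$ be the affine function of $y$ that equals
$4^{-t_1-\dots-t_j}$ at $y=4^{-t}$ and $1$ at $y=1$. Then $y_0=1$ and $y_k=y$. The
ratio $y_j/y_{j-1}$ is monotone in $y$, so it lies in $[4^{-t_j},1]$. We compute
\[
   y_j^{-1}=y_{j-1}^{-1}\cdot\big(y_j\cdot y_{j-1}^{-1}\big)^{-1},
   \qquad j=1,\dots,k,
\]
using one reciprocal of weight at most $t_j$ in the $j$-th interval. After this is
done for every gate, the intervals are stages with at most $n$ gates each. The new
circuit has size $S+O(n^2)$ and height $H^{O(1)}$. Apply
Proposition~\ref{prop:staged}.
\end{proof}

\section{Proof of Theorem~\ref{thm:additive}}\label{a:additive}

In this appendix, implicit constants may depend on $\eta\in(0,1]$ and on $p$.

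\subsection{Radicals and Comparisons}

\begin{lemma}\label{lem:radical}
Let $t\ge2$. Each of the following is computed by a rational circuit of size
$O(\log t+\log\log\frac1\tau)$ and height $2^{O(t)}$. The circuit has $O(\log t)$
stages of $O(1)$ gates, whose weights sum to at most $(1+\eta)t+O(\log t)$.
\begin{enumerate}
\item[(a)] An approximation of $y^{-1/p}$ on $[4^{-t},1]$ with relative error
$\tau$, where $p\ge1$ is an integer.
\item[(b)] A function $\cmp:[-2^{t+3},2^{t+3}]\to[0,1]$ with $\cmp(z)\le\tau$ for
$z\le4$ and $\cmp(z)\ge1-\tau$ for $z\ge5$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $J=1+\lceil1/\eta\rceil$ and $\delta_j=4^{-tj/J}$. One stage of weight at
most $t$ computes
\[
   G=\frac1{J+1}\sum_{j=0}^J\frac{\delta_j^{1-1/p}}{y+\delta_j}.
\]
The number $y^{1/p}G$ is the average of $s^{1/p}/(1+s)$ over the values
$s=y/\delta_j$. Every term is at most $1$, and one of these values of $s$ lies in
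$[4^{-t/J},1]$. So $yG^p\in[4^{-t'},1]$ with $t'=t/J+O(1)$. Since
$y^{-1/p}=G\cdot(yG^p)^{-1/p}$, we may repeat with $t'$ in place of $t$. After
$\lceil\log t\rceil$ repetitions the parameter is $O(1)$, and
Lemma~\ref{lem:basic}(b) finishes the computation. The weights sum to at most
$t/(1-1/J)+O(\log t)$.

(b) Put $u=2z-9$. Use (a), with parameter $t+O(1)$, to compute
$u(1+u^2)^{-1/2}$ with relative error $\frac14$. The result lies in $[-2,2]$, has
the sign of $u$, and has modulus at least $\frac12$ when $|u|\ge1$. Apply
$\step_{-1/2,1/2}$.
\end{proof}

\subsection{On-Line Signs}

\begin{lemma}\label{lem:online}
Let $B\ge2$, $M\ge1$ and $e_j=e_02^{-jB}$. Let $u:X\to\R$ be any function. Suppose
that a rational circuit on $X$ computes $u_0,\dots,u_M$ with $|u_j-u|\le e_j$ and
$|u_0|\le2^Be_0$. Then it can be extended by blocks $0,\dots,M$, where block $j$
outputs $s_j\in[0,1]$ satisfying
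\[
    s_j\le\tau\ \text{ where }u\le0,\qquad s_j\ge1-\tau\ \text{ where }u\ge5e_j.
\]
Block $j$ reads only $u_{j-1}$, $u_j$ and block $j-1$. It has size
$O(\log(MB)+\log\log\frac1\tau)$. Its only reciprocals are those of two parallel
copies of $\cmp$ with $t=B$.
\end{lemma}
\begin{proof}
Let $\theta=2^{-(M+1)B}/10$ and
\[
   \sat(z)=z+\cmp(z)(5-z)-\cmp(-z)(5+z),\qquad|z|\le2^{B+3},
\]
where $\cmp$ has error $2^{-B-6}\theta$. Then $|\sat(z)-z|\le\theta$ for $|z|\le4$,
and $4-\theta\le\sign(z)\sat(z)\le5+\theta$ for $|z|\ge4$. Starting from
$v_{-1}=u_{-1}=0$, block $j$ computes
\[
  z_j=2^Bv_{j-1}+\frac{u_j-u_{j-1}}{e_j},\qquad v_j=\sat(z_j),\qquad
  s_j=\step_{2,3}(v_j).
\]
The fraction has modulus at most $2^B+1$. So, inductively, $|z_j|\le2^{B+3}$ and
$|v_j|\le6$. We claim that at each point of $X$ one of the following holds:
\[
 \text{(I)}\ \ \Big|v_j-\frac{u_j}{e_j}\Big|\le\theta\sum_{i=0}^j2^{iB}\le\frac1{10};
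 \qquad\qquad\text{(II)}\ \ \sign(u)\,v_j\ge3.9 .
\]
Alternative (I) holds for $j=-1$. Suppose it holds for $j-1$, and note that
$z_j-u_j/e_j=2^B(v_{j-1}-u_{j-1}/e_{j-1})$. If $|z_j|\le4$, this gives (I) for $j$.
If $|z_j|>4$, then $\sign(z_j)u_j>3.9e_j$, so $u$ has the sign of $z_j$ and (II)
holds. Suppose instead that (II) holds for $j-1$. Then
$\sign(u)z_j\ge3.9\cdot2^B-2^B-1\ge4$, so (II) holds for $j$.

In either case, $u\le0$ forces $v_j\le1.1$, and $u\ge5e_j$ forces $v_j\ge3.9$.
\end{proof}

\subsection{The Pipeline}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Write $u_+=\max\{u,0\}$. Since $\max\{a,b\}=b+(a-b)_+$ and $|a|=a_++(-a)_+$, we may
assume that the gates are constants, sums, differences, products and positive
parts. This changes $N$, $\Delta$ and $H$ by constant factors. Put
\[
  A=3H,\qquad M=\lceil\Delta/\eta\rceil,\qquad
  B=\frac{\log(2/\eps)}M+(\Delta+1)\log A .
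\]
For each gate of depth $i$ and each level $0\le j\le M$, we construct an
approximation with error at most $A^{i-\Delta}2^{-jB}\le1$.

Inputs and constants are exact. An arithmetic gate is applied to the level-$j$
approximations of its arguments, which multiplies the error by at most $A$. For a
gate $u_+$ of depth $i$, we have approximations $u_j$ with errors
$e_j=A^{i-1-\Delta}2^{-jB}$, and $|u_0|\le A\le2^Be_0$. Apply
Lemma~\ref{lem:online} with $\tau=e_M/H$, and use $s_ju_j$ at level $j$. Indeed,
\[
   |s_ju_j-u_+|\le e_j+\max\{5e_j,\tau H\}\le6e_j\le Ae_j .
\]
At level $M$, the outputs have error at most $\eps/2$.

Place block $j$ of a gate of depth $i$ in time slot $i+j$. Each block depends only
on blocks in earlier slots. There are at most $\Delta+M\le(1+\eta)M$ slots, and
each contains at most $2N$ parallel copies of $\cmp$. The whole circuit therefore
has $O(\Delta\log B)$ stages of $O(N)$ gates. Their total weight is at most
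\[
  (1+\eta)M\big((1+\eta)B+O(\log B)\big)
  \le(1+\eta)^3\log(1/\eps)+O(\Delta^2\log H).
\]
The size is $O(N\Delta\log(NB))$ and the height is $2^{O(MB)}$, so
$\Lambda=O(\log(NB))$. Apply Proposition~\ref{prop:staged} with error $\eps/2$. Its
additive term is $O(\Delta N^2\log^2(NB))$. If $B\le(\Delta N^2)^2$, this is
$O(\Delta N^2\log^2N)$. Otherwise it is $O(\sqrt B\log^2B)$, which is at most
\[
   \eta B+O(1)\le\eta\log(1/\eps)+O(\Delta\log H).
\]
Dividing $\eta$ by an absolute constant completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

\subsection{Time and Delay}

Let $X=[-1,1]^d$. All objects in this appendix may depend on a parameter $h>0$, and
all assertions are made for sufficiently small $h$. Put $L=\log(1/h)$. A
\emph{semialgebraic family} of sets or functions on $\R^n$ is one that is
semialgebraic jointly in the point and $h$. A semialgebraic family of sets $Z$ is
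\emph{thin} if each $Z_h$ has empty interior. Finite unions of thin families are
thin.

A family of rational circuits is \emph{light} if its size and the double logarithm
of its height are $(\log L)^{O(1)}$. A family of maps on $X$ is \emph{computable in
time $t$} if it is computed by a light family with critical path at most $tL+o(L)$.
By Theorem~\ref{thm:division}, for every fixed $K$,
\begin{equation}\label{eq:time}
 F\text{ computable in time }t\quad\Longrightarrow\quad
 \Neu(F,h^K)\le(t+o(1))L .
\end{equation}
Running finitely many circuits in parallel takes the maximum of their times. The
polynomials of Lemma~\ref{lem:basic} take no time, as they contain no reciprocals.
We say that their error $\tau$ is \emph{negligible} when $\tau=(h/H)^C$, where $H$
is a height for the circuits already constructed and $C$ is a large constant. This
choice preserves lightness.

\begin{definition}
A uniformly bounded family $\xi:X\to\R^n$ has \emph{delay} $\lambda\ge0$ if, for
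every rational $a>0$ and every $\eta>0$, it is within $O(h^a)$ of a family
computable in time $a+\lambda+\eta$.
\end{definition}

Let $c_i=(-1)^{i+1}\binom ri$. We write
$\nabla^r_vg(\xi)=g(\xi)-\sum_{i=1}^rc_i\,g(\xi+iv)$, which is the $r$-th finite
difference up to sign.

\begin{proposition}\label{prop:key}
Let $g:\R^n\to\R$ be a semialgebraic family that is uniformly bounded on bounded
sets. Let $\xi:X\to\R^n$ have delay $\lambda$.
\begin{enumerate}
\item[$(P_n)$] If $g$ is Lipschitz, uniformly in $h$, then $g(\xi)$ has delay
$\lambda$.
\item[$(Q_n)$] Suppose that $\xi$ is computable in time $1+\lambda$. For all
integers $r,K\ge1$ and all $\eta>0$, there are a finite set $V\subset\R^n$,
independent of $h$, and a family $F$ computable in time $1+\lambda+\eta$, such that
\[
   |F-g(\xi)|\le h^K+\max_{v\in V}|\nabla^r_{hv}g(\xi)|\qquad\text{on }X.
\]
\end{enumerate}
\end{proposition}

Statement $(P_0)$ is trivial. We prove $(P_{n-1})\Rightarrow(Q_n)\Rightarrow(P_n)$,
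beginning with the second implication.

\begin{proof}[Proof that $(Q_n)$ implies $(P_n)$]
Passing to the parameter $h^a$, with $a$ rational, preserves semialgebraicity and
lightness, and divides all times and delays by $a$. So it suffices to approximate
$g(\xi)$ within $O(h)$. Choose $\tilde\xi=\xi+O(h)$ computable in time
$1+\lambda+\eta$. It has delay $\lambda+\eta$: use the approximations of $\xi$ for
$a\le1$, and $\tilde\xi$ itself for $a\ge1$. Apply $(Q_n)$ to $\tilde\xi$ with
$r=K=1$. This gives $F=g(\xi)+O(h)$ in time $1+\lambda+2\eta$.
\end{proof}

In Sections~\ref{ss:guards}--\ref{ss:shift} we assume $(P_{n-1})$, and fix
$\lambda$ and a closed ball $\mathbb B\subset\R^n$. An \emph{input} is a family
$\xi:X\to\mathbb B$ that has delay $\lambda$ and is computable in time $1+\lambda$.
A point is \emph{clear of} a thin family $Z$ if its distance from $Z_h$ is at least
$h$.

\subsection{Guards}\label{ss:guards}

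Our circuits cannot branch, so each value will come with a number saying whether it
can be trusted. A \emph{guard} is a family $w:X\to[0,1]$. It is \emph{open} where
$w\ge\frac34$ and \emph{shut} where $w\le\frac14$. A pair $(w,G)$ \emph{certifies}
a function $\phi$ with error $e$ if $|G-\phi|\le e$ wherever $w$ is not shut. Here
$e$ may depend on the point. For a fixed number $m$ of guards, the following two
operations take no time.

\smallskip\noindent\emph{Conjunction.} Form $\prod_\nu\step_{1/4,3/4}(w_\nu)$, with
steps of error $1/(4m)$. This guard is shut where some $w_\nu$ is shut, and open
where all $w_\nu$ are open.

\smallskip\noindent\emph{Selection.} Let $u_\nu=\step_{1/4,3/4}(w_\nu)$, with
negligible error $\tau$, and $U=\sum_\nu u_\nu$. The guard $w=\step_{1/4,1/2}(U)$
is open where some $w_\nu$ is open, and shut where all $w_\nu$ are shut. Suppose
that each $(w_\nu,G_\nu)$ certifies $\phi$ with error $e$. Put
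$G=\rho(U)\sum_\nu u_\nu G_\nu$, where the polynomial $\rho(U)$ approximates $1/U$
on $[\frac14,m]$ with relative error $\tau$. Where $w$ is not shut we have
$U>\frac14$, so $G$ is within $O(\tau H)$ of a convex combination of those $G_\nu$
whose guards are not shut. Thus $(w,G)$ certifies $\phi$ with error $e+h^K$, for
any prescribed $K$.

\subsection{Point Location}

We use the following consequence of $L$-regular cell decomposition with parameters
\cite{Kurdyka}, \cite[Section~1]{KP}. \emph{A semialgebraic family of subsets of
$\mathbb B$ is the union of a thin family and finitely many semialgebraic families
of open cells. Each of these has, in suitable orthonormal coordinates, the form}
\begin{equation}\label{eq:cell}
 \big\{\xi:\ \phi_k(\xi_1,\dots,\xi_{k-1})<\xi_k<\psi_k(\xi_1,\dots,\xi_{k-1}),
 \quad k=1,\dots,n\big\},
\end{equation}
\emph{where the $\phi_k$ and $\psi_k$ are semialgebraic families that are Lipschitz,
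uniformly in $h$, on the corresponding projections of the cell.}

We discard the cells that are empty for small $h$. McShane's formula
$\inf_y(\phi_k(y)+C|\cdot-y|)$ extends $\phi_k$, and likewise $\psi_k$, to
$\R^{k-1}$. The extensions are semialgebraic, uniformly Lipschitz and uniformly
bounded on bounded sets, and they define the same set~\eqref{eq:cell}.

\begin{lemma}\label{lem:locate}
For every semialgebraic family $A$ of subsets of $\mathbb B$ there is a thin family
$Z$ with the following property. For every input $\xi$ and every $\eta>0$, some
guard computable in time $1+\lambda+\eta$ is shut where $\xi\notin A$, and open
where $\xi\in A$ and $\xi$ is clear of $Z$.
\end{lemma}
\begin{proof}
Let $Z$ consist of the thin part of $A$ and all the hypersurfaces
$\{\xi_k=\phi_k\}$ and $\{\xi_k=\psi_k\}$. Let $u$ be one of the functions
$\xi_k-\phi_k$ or $\psi_k-\xi_k$, evaluated at the input. If $\xi$ is clear of $Z$,
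then $|u|\ge h$. By conjunction and selection, it is enough to find a guard that is
shut where $u\le0$ and open where $u\ge h$.

By $(P_{n-1})$, the family $u$ has delay $\lambda$. Fix an integer $M$ and
$\eta'>0$. Put $u_0=0$, and for $1\le j\le M+1$ choose $u_j=u+O(h^{j/M})$
computable in time $j/M+\lambda+\eta'$. Lemma~\ref{lem:online} applies with $B=L/M$
and a large constant $e_0$. Since $5e_{M+1}\le h$, the output $s_{M+1}$ is a guard
as required. Each block takes time $(1+\eta')/M$, so $s_{M+1}$ is computable in
time
\[
  \max_{0\le j\le M+1}\Big\{\frac jM+\lambda+\eta'+(M+2-j)\frac{1+\eta'}M\Big\}
  =\lambda+\eta'+\Big(1+\frac2M\Big)(1+\eta').
\]
Take $M$ large and $\eta'$ small.
\end{proof}

\subsection{Evaluation Away from a Thin Set}

\begin{definition}
A semialgebraic family $g:\R^n\to\R$ is \emph{accessible} if for all $K,\eta>0$
there is a thin family $Z$ such that the following holds. For every input $\xi$,
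some pair computable in time $1+\lambda+\eta$ certifies $g(\xi)$ with error $h^K$,
and its guard is open wherever $\xi$ is clear of $Z$.
\end{definition}

It will matter that $Z$ is chosen before the input.

\begin{lemma}[Gluing]\label{lem:glue}
Let $g=(g_1,\dots,g_m)$ have accessible coordinates, and let $\phi$ be a
semialgebraic family. Suppose that for all $K,\eta>0$ there are
\begin{itemize}
\item a number $K'$, a thin family $Z$, and finitely many semialgebraic families
$A_\nu\subseteq\mathbb B$ covering the points of $\mathbb B$ that are clear of $Z$;
\item light circuits $\Phi_\nu$ on compact convex sets $\Omega_\nu\subset\R^m$,
with critical path at most $\eta L+o(L)$,
\end{itemize}
such that
\[
 \xi\in A_\nu,\quad\|y-g(\xi)\|_\infty\le2h^{K'}\quad\Longrightarrow\quad
 y\in\Omega_\nu,\quad|\Phi_\nu(y)-\phi(\xi)|\le h^K .
\]
Then $\phi$ is accessible.
\end{lemma}
\begin{proof}
Discard the $A_\nu$ that are empty for small $h$, and fix $\nu$. Certify the
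$g_i(\xi)$ with error $h^{K'}$, and call the resulting vector of values $G$. Let
$w$ be the conjunction of their guards and the guard of $A_\nu$ from
Lemma~\ref{lem:locate}. Choose a constant $y^0\in g(A_\nu)$, depending on $h$, and
set
\[
   y=uG+(1-u)y^0,\qquad u=\step_{1/4,1/2}(w),
\]
where the step has negligible error. Where $w$ is not shut, $\xi\in A_\nu$ and
$G\in\Omega_\nu$, so $y\in\Omega_\nu$ by convexity. Where $w$ is shut,
$\|y-y^0\|_\infty\le h^{K'}$, so again $y\in\Omega_\nu$. Thus $\Phi_\nu(y)$ is a
rational circuit on all of $X$, and the weights of the gates of $\Phi_\nu$ are no
larger than on $\Omega_\nu$.

Where $w\ge\frac12$, we have $\|y-g(\xi)\|_\infty\le2h^{K'}$. Hence the pair
$\big(\step_{1/2,3/4}(w),\Phi_\nu(y)\big)$ certifies $\phi(\xi)$ with error $h^K$,
and its guard is open where $w$ is. Selection over $\nu$ gives error $2h^K$ in time
$1+\lambda+2\eta$. The final guard is open when $\xi$ is clear of $Z$ and of the
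thin families attached to the $g_i$ and the $A_\nu$. None of these depends on the
input.
\end{proof}

For $m\ge2$ and $\beta=(\beta_0,\beta_2,\dots,\beta_m)$, put
$q_\beta(z)=\beta_0+z+\sum_{k=2}^m\beta_kz^k$. Fix $b_m>0$ so small that the
following holds whenever $\|\beta\|_\infty\le2b_m$. On $[-1,1]$ we have
$\frac12\le q_\beta'\le2$, and $q_\beta$ has a unique zero $z(\beta)$ there.
Newton's iteration from $0$ stays in $[-1,1]$ and has error at most $2^{-2^k}$
after $k$ steps. The zero $z(\beta)$ is then Lipschitz in $\beta$.

\begin{lemma}[Closure Properties]\label{lem:closure}
Coordinates and semialgebraic functions of $h$ are accessible. Accessibility is
preserved by:
\begin{enumerate}
\item[(a)] sums, products, and definition by cases over a finite partition into
semialgebraic families;
\item[(b)] the maps $g\mapsto1/g$ and $g\mapsto|g|^{\pm1/p}$, with the value $0$
where $g=0$;
\item[(c)] the map $\beta\mapsto z(\beta)$, provided that $\|\beta\|_\infty\le b_m$
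everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
A semialgebraic function of $h$ is bounded by a power of $1/h$, so the first
assertion is immediate.

Given a semialgebraic family $g$, let $Z$ be the thin family of points at which $g$
or $\sign g$ is discontinuous. The points of $\mathbb B$ that are clear of $Z$ form
a compact set. On it, the function $|g|+1/|g|$, set equal to $0$ where $g=0$, is
continuous. Its maximum is a semialgebraic function of $h$. So there is an integer
$K_0$ such that, at these points,
\begin{equation}\label{eq:loj}
   g=0\qquad\text{or}\qquad h^{K_0}\le|g|\le h^{-K_0}.
\end{equation}
We apply Lemma~\ref{lem:glue}, intersecting each $A_\nu$ with the set
where~\eqref{eq:loj} holds for all the arguments. In each case the operation has
Lipschitz constant $h^{-O(1)}$ on $\Omega_\nu$, so a suitable $K'$ exists.

For (a), let $\Omega_\nu$ be the cube of radius $2h^{-K_0}$, and let $\Phi_\nu$ be
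a sum, a product or a coordinate.

For (b), it suffices by (a) and composition to treat $|g|^{-1/p}$. On $\{g=0\}$ use
$\Phi=0$. Fix an integer $M>1/\eta$. Cover the remaining points by the finitely
many families $\{h^{(j+1)/M}\le\pm g\le h^{j/M}\}$ with $|j|\le K_0M$. On
$\Omega=\pm[\frac12h^{(j+1)/M},2h^{j/M}]$, use a rescaling of
Lemma~\ref{lem:radical}(a) with $t=L/(2M)+1$. Its critical path is at most
$L/M+o(L)$.

For (c), use $O(\log L)$ Newton steps on $\Omega=[-2b_m,2b_m]^m$. Each step has one
reciprocal, of weight at most $1$.
\end{proof}

\begin{lemma}\label{lem:access}
Every semialgebraic family $g:\R^n\to\R$ is accessible.
\end{lemma}
\begin{proof}
Call a function accessible \emph{on} a semialgebraic family of sets $A$ if its
extension by zero is accessible. By Lemma~\ref{lem:closure}(a), we may always split
$A$ into finitely many semialgebraic families and treat them separately.

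At each point $(\xi,h)$, one of the finitely many polynomials describing the graph
of $g$ is non-zero as a polynomial in the last variable and vanishes at the value
of $g$. Otherwise the graph would contain a vertical interval. So it suffices to
prove the following claim.

\emph{Let $P(t)=\sum_{k\le m}a_kt^k$ have coefficients that are accessible on $A$
and never all zero there. If $g$ is semialgebraic and $P(g)=0$ on $A$, then $g$ is
accessible on $A$.}

We use induction on $m$. For $m=0$ the set $A$ is empty, and for $m=1$ we have
$g=-a_0/a_1$. Let $m\ge2$. By splitting and induction, we may assume that $a_m\ne0$
and $P'(g)\ne0$ on $A$.

\emph{A centre.} Among the real roots of $P',P'',\dots,P^{(m-1)}$, let $c$ be the
one nearest to $g$, taking the smaller one in case of a tie. It exists because
$P^{(m-1)}$ is linear. It is semialgebraic, and it is accessible on $A$ by
splitting and induction. We may assume that $\delta=|g-c|>0$. Neither $P'$ nor
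$P''$ vanishes on $(g-\delta,g+\delta)$, so $|P'|\le|P'(g)|$ on one half of this
interval. Equivalence of norms on polynomials of degree less than $m$ gives
\begin{equation}\label{eq:markov}
 |P^{(k)}(t)|\le C_m\,\delta^{1-k}\,|P'(g)|\qquad(k\ge1,\ |t-g|\le\delta).
\end{equation}

\emph{A scale.} Let $p_k=P^{(k)}(c)/k!$. The terms $p_k(g-c)^k$ sum to zero and are
not all zero. So the two largest moduli, attained at indices $i\ne j$ say, are
non-zero and within a factor $m$ of each other. After splitting $A$, we may assume
that $i$ and $j$ are constant. Then $s=|p_i/p_j|^{1/(j-i)}$ is accessible on $A$,
and $\delta/m\le s\le m\delta$.

\emph{A starting point.} Let $\theta>0$ be a small constant depending on $m$. Split
$A$ according to the value of $(g-c)/s\in[-m,m]$, rounded to a multiple $\kappa$ of
$\theta/m$. On each part, $t_0=c+\kappa s$ is accessible and
$|t_0-g|\le\theta s/m\le\theta\delta$. By~\eqref{eq:markov},
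$|P'(t_0)|\ge\frac12|P'(g)|$ and $|P(t_0)|\le C_m\theta\delta|P'(g)|$. Therefore
\[
   \frac{P(t_0+\sqrt\theta\,sz)}{\sqrt\theta\,s\,P'(t_0)}=q_\beta(z),
\]
where $\beta$ is accessible on that part and, again by~\eqref{eq:markov},
$\|\beta\|_\infty=O_m(\sqrt\theta)\le b_m$. The zero $(g-t_0)/(\sqrt\theta s)$ of
$q_\beta$ lies in $[-1,1]$. Hence $g=t_0+\sqrt\theta\,s\,z(\beta)$, and
Lemma~\ref{lem:closure} proves the claim.
\end{proof}

\subsection{Stepping off the Thin Set}\label{ss:shift}

\begin{lemma}\label{lem:shift}
For every thin family $Z$ and every $r\ge1$ there is a finite set $V\subset\R^n$
such that, for all $h$ and all $\xi\in\R^n$, some $v\in V$ makes all the points
$\xi+hv,\dots,\xi+rhv$ clear of $Z$.
\end{lemma}
\begin{proof}
Each $Z_h$ lies in the zero set of a non-zero polynomial $q_h$ whose degree is at
most a constant $D_0$. Let $V_0=\{0,\dots,rD_0\}^n$. On polynomials of degree at
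most $rD_0$, the expression $\max_{V_0}|Q|$ is a norm, so it controls the gradient
of $Q$ near $V_0$. Hence there is $c>0$ such that each non-zero $Q$ in this space
has no zero within distance $c$ of some point $v_0\in V_0$. Apply this to
$Q(v)=\prod_{i=1}^rq_h(\xi+ihv/c)$. We get $\dist(\xi+ihv_0/c,Z_h)\ge ih$ for every
$i$. Take $V=V_0/c$.
\end{proof}

\begin{proof}[Proof that $(P_{n-1})$ implies $(Q_n)$]
Choose $\mathbb B$ to contain the unit neighbourhood of the range of $\xi$. By
Lemma~\ref{lem:access}, $g$ is accessible. Let $Z$ be the thin family for $K+1$ and
$\eta$, and take $V$ from Lemma~\ref{lem:shift}. Each $\xi+ihv$, with $v\in V$ and
$1\le i\le r$, is an input. So we can certify $g(\xi+ihv)$ with error $h^{K+1}$, by
a value $G_{v,i}$ and a guard.

For each $v$, pair $\sum_ic_iG_{v,i}$ with the conjunction of these $r$ guards.
This pair certifies $g(\xi)$ with error
$2^rh^{K+1}+\max_{v\in V}|\nabla^r_{hv}g(\xi)|$. At every point of $X$, the guard
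of some $v$ is open. Selection therefore gives a pair whose guard is open
everywhere, and its value is the required $F$.
\end{proof}

This completes the proof of Proposition~\ref{prop:key}.

\subsection{The Upper Bound}

Coordinates of $f$ can be computed in parallel, and $\alpha(f)$ is the smallest of
their exponents. So in the rest of the proof we may take $f$ to be scalar. Let
$E_D$ be the error of a best approximation $P_D$ of $f$ on $X$ by polynomials of
total degree at most $D$. The $P_D$ are uniformly bounded on $X$. Define,
coordinatewise,
\[
   \psi(\xi)=2\xi\sqrt{1-\xi^2},\qquad
   \zeta(x)=\tfrac12\big(\sqrt{1+x}-\sqrt{1-x}\big).
\]
Then $\psi(\sin\vartheta)=\sin2\vartheta$ for $|\vartheta|\le\pi/2$. Moreover
$\psi(\zeta(x))=x$ and $|\zeta(x)|\le1/\sqrt2$. Let $g=f\circ\psi$ on $[-1,1]^d$,
extended by zero, and let $I=[-0.9,0.9]^d$.

On $I$, the function $P_D\circ\psi$ is a bounded trigonometric polynomial of degree
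at most $2D$, composed with $\arcsin$. Bernstein's inequality therefore gives
\begin{equation}\label{eq:bern}
  |\nabla^r_vg(\xi)|\le2^rE_D+O_r\big((D|v|)^r\big)\qquad(\xi,\ \xi+rv\in I).
\end{equation}
Similarly, Markov's inequality for $t\mapsto P_D(tx)$ on $[-1,1]$ gives
\begin{equation}\label{eq:inward}
  \Big|f(x)-\sum_{j=1}^rc_j\,f\big((1-jh^2)x\big)\Big|
  \le2^rE_D+O_r\big((Dh)^{2r}\big)\qquad(x\in X).
\end{equation}

Fix a non-integer $s\in(0,\alpha(f))$ and $\eta\in(0,1)$. Jackson's theorem
approximates a periodic $C^s$ function within $O(D^{-s})$ by trigonometric
polynomials of degree $D$~\cite{Nikolskii}. Apply it to $f(\cos\theta)$ and
symmetrize in each variable. This shows that $E_D=O(D^{-s})$. Take
$D=\lfloor h^{\eta-1}\rfloor$ and integers $r\ge s/\eta$ and $K\ge s+1$.

For $1\le j\le r$, each number $y=1\pm(1-jh^2)x_i$ lies in $[h^2,2]$. By
Lemma~\ref{lem:radical}(a), $\sqrt y=y\cdot y^{-1/2}$ can be approximated within
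$h^K$ in time $1+\eta$. So there is a family
\[
    \xi^{(j)}=\zeta\big((1-jh^2)x\big)+O(h^K)
\]
computable in time $1+\eta$. For $a\le1$, the same lemma applied to $y+h^{2a}$
approximates $\sqrt y$ within $O(h^a)$ in time $a+\eta$. Hence $\xi^{(j)}$ has
delay $\eta$.

Apply $(Q_d)$ to $g$ and $\xi^{(j)}$. Use~\eqref{eq:bern} twice: with order $r$ for
the differences in $(Q_d)$, and with order $1$ for the error in $\xi^{(j)}$. We
obtain $F_j$, computable in time $1+2\eta$, with
\[
  \big|F_j(x)-f\big((1-jh^2)x\big)\big|=O\big(E_D+(Dh)^r+Dh^K\big)
  =O\big(h^{s(1-\eta)}\big).
\]
By~\eqref{eq:inward}, the family $\sum_jc_jF_j$ approximates $f$ within
$O(h^{s(1-\eta)})$, and it is computable in the same time. Now~\eqref{eq:time}
yields
\[
  \limsup_{\eps\downarrow0}\frac{\Neu(f,\eps)}{\log(1/\eps)}
  \le\frac{1+2\eta}{s(1-\eta)} .
\]
Let $\eta\downarrow0$ and $s\uparrow\alpha(f)$. The parameter bound is inherited
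from Theorem~\ref{thm:division}.

\subsection{The Lower Bound}

Assume that $\alpha(f)<\infty$. Fix a non-integer rational $s>\alpha(f)$, a number
$\eta>0$, and an integer $r>s(1+\eta)/\eta$. Let
\[
  \omega(t)=\sup\big\{|\nabla^r_vg(\xi)|:\ |v|\le t,\ \ \xi,\,\xi+rv\in I\big\}.
\]
Suppose that $\omega(t)=O(t^s)$. Since $r>s$, the finite-difference
characterization of H\"older classes~\cite{Nikolskii} makes $g$ locally $C^s$ in
the interior of $I$. Then $f(\sin\theta)$ is $C^s$ near $[-\pi/2,\pi/2]^d$. By
reflection and periodicity it is $C^s$ on $\R^d$, contradicting $s>\alpha(f)$.

So $\omega(t)/t^s$ is unbounded near $0$. This function is semialgebraic, hence
monotone near $0$, and therefore $\omega(t)\ge t^s$ for \emph{all} small $t$.
Taking $t=D^{-1-\eta}$ in~\eqref{eq:bern} gives
\[
   D^{-s(1+\eta)}\le2^rE_D+O(D^{-r\eta}).
\]
Thus $E_D\ge2^{-r-1}D^{-s(1+\eta)}$ for all large $D$. A network with $n$ squaring
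neurons computes a polynomial of degree at most $2^n$. Consequently
\[
   \liminf_{\eps\downarrow0}\frac{\Neu(f,\eps)}{\log(1/\eps)}\ge\frac1{s(1+\eta)} .
\]
Letting $\eta\downarrow0$ and $s\downarrow\alpha(f)$ completes the proof of
Theorem~\ref{thm:main}. \qed

\end{document}
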